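\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\pmat}[1]{\begin{pmatrix}#1\end{pmatrix}}

\title{PARAMETRIC ACTIVE-SET METHODS FOR CONVEX QUADRATIC PROGRAMMING
ARE SUPERPOLYNOMIAL FOR EVERY CHOICE OF SHIFTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An active-set method for a convex quadratic program (QP) may be started
from an arbitrary basis by shifting the bounds on the primal and dual
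variables until that basis is optimal. A parametric method then removes the
shifts along a straight line. The shifts are at the disposal of the
algorithm, whereas the known exponential examples fix them in advance. It is
shown that this freedom cannot make the method polynomial. A strictly convex
bound-constrained QP and an initial basis are constructed for which every
choice of shifts gives at least $2^{n^{1/61}}$ changes of basis, unless the
path meets a point at which all $n$ indices are degenerate at once. In
particular, Lemke's method with lexicographic tie-breaking is superpolynomial
on a positive-definite problem for every covering vector. Two further results
locate the difficulty. For a generic linear program there are always shifts
for which the parametric method makes the least possible number of pivots.
For every strictly convex bound-constrained QP there are shifts and pivot
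choices for which the two-stage method of Forsgren, Gill and Wong needs at
most $2n$ iterations.
\end{abstract}

\section{Introduction}

This paper concerns the number of changes of basis needed to solve the convex
quadratic program
\begin{equation}\label{eq:QP}
 \mathop{\rm minimize}_{x\in\R^n}\ \ \tfrac12x^THx+c^Tx
 \qquad\text{subject to}\quad Ax=b,\quad x\ge0,
\end{equation}
starting from an estimate $\cB_0$ of the optimal basis. Usually $\cB_0$ is
neither primal nor dual feasible. Forsgren, Gill and Wong~\cite{FGW} deal
with this by replacing the bounds on $x$ and on the dual variables $z$ by
$x\ge-q$ and $z\ge-r$, with \emph{shifts} $q$ and $r$ that make $\cB_0$
optimal. They remove $r$ with a primal method and $q$ with a dual method. The
main alternative is a \emph{parametric} method, which follows the solution
for the shifts $(\tau q,\tau r)$ as $\tau$ decreases from one to zero
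\cite{Rit,Bes,Fer}. Lemke's method~\cite{Lem} is of this form, with the
covering vector in the role of the shifts. So is Dantzig's self-dual simplex
method~\cite{Dan}.

The shifts are not part of the problem. They may be chosen at random, learned
from earlier problems, or computed from the data by any procedure. This raises
the question of whether some choice always gives a short path. The main result
is that there may be no such choice.

\begin{theorem}\label{thm:main}
For infinitely many $n$ there are a problem \eqref{eq:QP} and a basis $\cB_0$
with the following properties. The matrix $H$ is positive definite, there are
no equality constraints, and the data are rational with encoding length
polynomial in $n$. For all shifts $(q,r)$ that make $\cB_0$ optimal, either
the parametric method changes basis at least $2^{n^{1/61}}$ times, or its path
contains a point at which $x+\tau q=0$ and $z+\tau r=0$.
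\end{theorem}

In the second alternative all $n$ indices tie at once, and resolving the tie
is the original problem over again. If the tie is resolved by an infinitesimal
perturbation, the lower bound applies once more
(Corollary~\ref{cor:lemke}).

Section~\ref{sec:back} defines the shifted problems and their complementarity
form. Section~\ref{sec:short} gives two results in the opposite direction. For
a generic linear program, suitable shifts give a path of the least possible
length. For the problems of Theorem~\ref{thm:main}, the two-stage method of
\cite{FGW} has a run of at most $2n$ iterations. Thus the lower bound depends
on both the quadratic term and the use of a single straight line. The
components of the construction are given in Section~\ref{sec:parts}. They are
assembled in Section~\ref{sec:build}, and the resulting paths are analyzed in
Section~\ref{sec:path}. Several low-dimensional facts are proved in the
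Appendix.

Earlier results on the length of parametric paths are of three kinds.
(i)~For a \emph{prescribed} line, exponential examples have been given by
Murty~\cite{Mur}, Fathi~\cite{Fat}, Goldfarb~\cite{Gol}, and G\"artner, Jaggi
and Maria~\cite{GJM}. (ii)~For special classes of matrices, a well-chosen
covering vector gives a short path; see Pang and Chandrasekaran~\cite{PC} and
Adler, Cottle and Pang~\cite{ACP}. Short pivot sequences that are not required
to follow a line were obtained by Fukuda, L\"uthi and Namiki~\cite{FLN} and by
Forsgren and Wang~\cite{FW}. (iii)~Some lower bounds hold for all choices
available to a method. Savani and von Stengel~\cite{SvS} treat the finitely
many starting labels of the Lemke--Howson method. Disser and Mosis~\cite{DM}
and Bach et al.~\cite{BDHM} treat all pivot rules for an active-set method on
problems that are not convex. The closest result is that of Black and
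Xue~\cite{BX}, who construct linear programs on which every shadow path is
exponentially long. There the objective may be shifted but the bounds may not.
Theorem~\ref{thm:LP} below shows that no generic linear program has this
property when both may be shifted. Theorem~\ref{thm:main} appears to be the
first bound for a convex problem that covers all primal and dual shifts.

Three ideas in the construction are borrowed. The chains of
Section~\ref{sec:chain} use the repeated folding found in \cite{KM,Gol,BTN}.
The use of flattened hard instances, placed so that every direction meets one,
follows \cite{Bla,BX}. The matrix in Proposition~\ref{prop:three} is modeled
on the cyclic matrices of Morris~\cite{Mor}. The new difficulty is that every
variable has its own shift. Any hard instance placed inside the problem can
therefore be switched off, and the construction must ensure that doing so
switches on another.

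\paragraph{Notation and terminology.}
The vector of ones is $e$, and $e_j$ is the $j$th unit vector. Norms are
Euclidean unless marked otherwise. A positive-definite matrix need not be
symmetric. From Section~\ref{sec:parts} onward the data of \eqref{eq:QP} play
no role, and their names are reused. There, $k$ is a fixed and sufficiently
large multiple of four, and $\lambda$ is a parameter that tends to infinity.
The symbol $o(\cdot)$ refers to $\lambda\to\infty$. The constants in
$O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, as is $C$. Those
in $O_k(\cdot)$ are only required to be independent of $\lambda$. The symbol
$\Pi$ denotes a quantity bounded by a fixed power of $k$, and may change from
one occurrence to the next.

\section{Background}\label{sec:back}

\subsection{The shifted problems}

As in \cite{FGW}, the problem with shifts $(q,r)$ is defined by the optimality
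conditions
\[
 Hx+c-A^Ty-z=0,\quad Ax=b,\quad x+q\ge0,\quad z+r\ge0,\quad (x+q)^T(z+r)=0.
\]
An index set $\cB$ with complement $\cN$ is a \emph{basis} if the two linear
equations have a unique solution with $x_N=-q_N$ and $z_B=-r_B$. This is the
\emph{basic solution}. The shifts are \emph{admissible} if the basic solution
for $\cB_0$ satisfies the inequalities. No other restriction is placed on them.

\subsection{The complementarity form}

Assume that $H$ is positive definite and that there are no equality
constraints. For $\cB=\cB_0$, define
$\hat x=(x_N+\tau q_N,\ z_B+\tau r_B)$ and
$\hat z=(z_N+\tau r_N,\ x_B+\tau q_B)$. The optimality conditions for the
shifts $(\tau q,\tau r)$ then take the form
\begin{equation}\label{eq:LCP}
 \hat z=M\hat x+p_0+\tau d,\qquad \hat x\ge0,\quad\hat z\ge0,\quad
 \hat x^T\hat z=0,
\end{equation}
where $d$ depends linearly on $(q,r)$. The shifts are admissible if and only if
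$p_0+d\ge0$.

A matrix $M$ is \emph{bisymmetric} if $JM$ is symmetric for some diagonal $J$
with entries $\pm1$. Every positive-definite bisymmetric $M$, with any $p_0$,
arises in \eqref{eq:LCP}. To see this, let $\cB_0$ be the set of indices with
$J_{ii}=-1$, and solve the equations indexed by $\cB_0$ for $\hat x_B$. This
gives the symmetric positive-definite Hessian
\[
 H=\pmat{M_{NN}+M_{NB}M_{BB}^{-1}M_{NB}^T&M_{NB}M_{BB}^{-1}\\
         M_{BB}^{-1}M_{NB}^T&M_{BB}^{-1}}.
\]

Let $z^*>0$, and drop the hats. For a vector $p$, the problem
\begin{equation}\label{eq:line}
 z=Mx+p-sz^*,\qquad x\ge0,\quad z\ge0,\quad x^Tz=0,
\end{equation}
has a unique solution for each $s\in\R$, and the solution depends continuously
on all the data~\cite{CPS}. This family of solutions is the \emph{path} of
$p$. An index $i$ \emph{alternates} each time the path passes from a point with
$x_i>0$ to one with $z_i>0$, or conversely. Every alternation of $i$ requires a
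change of basis.

\begin{proposition}\label{prop:reduce}
Assume that for every $p$ that is not a multiple of $z^*$, some index
alternates at least $L$ times on the path of $p$. Let $p_0=-z^*$. Then, for all
admissible shifts, the solution of \eqref{eq:LCP} either changes basis at least
$L$ times for $0<\tau\le1$, or passes through $\hat x=\hat z=0$.
\end{proposition}
\begin{proof}
Division by $\tau$ turns \eqref{eq:LCP} into \eqref{eq:line} with $p=d$ and
$s=1/\tau$. As $d\ge z^*$, the solution has $x=0$ and $z>0$ for $s<1$, so all
changes of basis occur for $s\ge1$. If $d$ is a multiple of $z^*$, then
$p_0+\tau d=0$ for some $\tau\in(0,1]$.
\end{proof}

\section{Two Cases with Short Paths}\label{sec:short}

\subsection{Linear programming}

\begin{theorem}\label{thm:LP}
Let $H=0$ and let $A$ have full row rank. The following holds for all $(b,c)$
outside a set of measure zero. If $\cB_*$ is an optimal basis and $\cB_0$ is
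any basis, then there are admissible shifts $q\ge0$ and $r\ge0$ for which the
parametric method makes exactly $|\cB_*\setminus\cB_0|$ pivots.
\end{theorem}
\begin{proof}
For a basis $\cB$ with unshifted basic solution $(\bar x,\bar z)$, the linear
equations read $x_B=\bar x_B+Tx_N$ and $z_N=\bar z_N-T^Tz_B$, where
$T=-A_B^{-1}A_N$. Outside a null set, the components of $\bar x_B$ and
$\bar z_N$ are nonzero, and the nonzero numbers $|T_{ij}/(\bar x_i\bar z_j)|$
are distinct, for every $\cB$.

Let $I=\cB\setminus\cB_0$ and $J=\cB_0\setminus\cB$, and assume that
$\bar x_I>0$ and $\bar z_J>0$. The following claim is proved by induction on
$|I|$. If the inequalities outside $I\cup J$ are ignored, there are $q\ge0$
supported on $J$ and $r\ge0$ supported on $I$ such that, as $\tau$ increases
from $0$ to $\infty$, the optimal basis moves from $\cB$ to $\cB_0$ in $|I|$
pivots, and the solution is nondegenerate between pivots.

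Let $I\ne\emptyset$. The matrix $T_{IJ}$ is nonsingular because $\cB_0$ is a
basis. Choose $(i,j)\in I\times J$ to maximize $|T_{ij}|/(\bar x_i\bar z_j)$,
and let $\cB'$ be obtained by exchanging $i$ for $j$. By maximality, the basic
solution for $\cB'$ has
\[
 \bar x_l-T_{lj}\bar x_i/T_{ij}>0\quad(l\in I\setminus\{i\}),\qquad
 \bar z_l-T_{il}\bar z_j/T_{ij}>0\quad(l\in J\setminus\{j\}).
\]
Hence the claim provides shifts $(q',r')$ for $\cB'$. Suppose that $T_{ij}>0$.
With the single shift $q_j=1$, the basis $\cB$ is optimal for
$\tau\le\bar x_i/T_{ij}$. Beyond this value $\cB'$ is optimal, with
$x_j=-\bar x_i/T_{ij}$ and $z_i=\bar z_j/T_{ij}>0$. Now take
$q=e_j+\delta^2q'$ and $r=\delta e_i+\delta^2r'$ with $\delta>0$ small. The
first pivot is unchanged. The shifts $q_j$ and $r_i$ do not affect the later
basic solutions, and the later pivots occur at values of $\tau$ of order
$\delta^{-2}$. Therefore $x_j+\tau$ and $z_i+\delta\tau$ remain positive after
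the first pivot. If $T_{ij}<0$, the same argument applies with $r_i=1$ and
$q_j=\delta$. This proves the claim.

Apply the claim to $\cB_*$. The ignored inequalities hold strictly at
$\tau=0$. They hold for all $\tau$ if $q_l$ for $l\in\cB_0\cap\cB_*$ and $r_l$
for $l\notin\cB_0\cup\cB_*$ are large, and these shifts do not affect any basic
solution on the path. Finally, scale $(q,r)$ so that all pivots occur for
$\tau<1$.
\end{proof}

\subsection{Removing the shifts in two stages}

In the primal-first strategy of \cite{FGW}, $r$ is set to zero and the primal
method is applied. Then $q$ is set to zero and the dual method is applied. A
primal iteration selects $l\in\cN$ with $z_l<0$ and moves on a segment toward
the basic solution for $\cB\cup\{l\}$. A dual iteration selects $l\in\cB$ with
$x_l<0$ and moves toward the basic solution for $\cB\setminus\{l\}$. The
iteration ends there if no bound blocks the move. The next proof uses the
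backward-elimination rule familiar from regression.

\begin{theorem}\label{thm:two}
Assume that $H$ is positive definite and that there are no equality
constraints. For every $\cB_0$ there are admissible shifts and choices of $l$
for which the primal-first strategy takes at most $2n$ iterations, none of
which is blocked.
\end{theorem}
\begin{proof}
Let $S$ be symmetric positive definite, let $v>0$, and let $l$ minimize
$v_l^2/S_{ll}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:back}
 v_i-S_{il}v_l/S_{ll}>0\qquad(i\ne l).
\end{equation}
Choose $q\ge0$ outside $\cB_0$ so that the unconstrained minimizer satisfies
these shifted bounds strictly. Then choose $q$ on $\cB_0$ so large that the
bounds on $\cB_0$ hold strictly at the basic solution of every
$\cB\supseteq\cB_0$. Take $r=0$ on $\cB_0$ and $r$ large elsewhere. Suppose
that $\cB\supsetneq\cB_0$ has $x_B+q_B>0$. Apply \eqref{eq:back} to the
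restrictions of $H_{BB}^{-1}$ and $x_B+q_B$ to $\cB\setminus\cB_0$. This gives
$l$ such that $\cB\setminus\{l\}$ has the same property and has $z_l<0$.
Starting from $\cB=\{1,\dots,n\}$ and reversing the sequence gives
$n-|\cB_0|$ unblocked primal iterations that end with $\cN=\emptyset$.

Now let $q=0$, and suppose that $\cN\ne\emptyset$ has $z_N>0$. Apply
\eqref{eq:back} to $z_N$ and the Schur complement of $H_{BB}$. This gives $l$
such that $\cN\setminus\{l\}$ has the same property and has $x_l<0$. Starting
from the support of the optimal $z$ and reversing the sequence gives at most
$n$ unblocked dual iterations.
\end{proof}

\section{Components of the Construction}\label{sec:parts}

\subsection{Polygons and chains}\label{sec:chain}

For $L\ge k$, an \emph{$L$-gon} is given by rational unit normals
$n_0=e_1,n_1,\dots,n_{L-1}$ in $\R^2$, where the argument of $n_i$ is within
$1/L$ of $2\pi i/L$. For a size $h$ and a point $y$, the slack of side $i$ is
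$\ell_i=h-n_i^Ty$. If all slacks are nonnegative, then $\norm{y}\le1.01h$.

An \emph{arc} is a set $\cA$ of consecutive sides. Let $i_0$ be a central side
of $\cA$, and write $\ell=\ell_{i_0}$. A \emph{chain} on $\cA$ depends on a
vector $a\in\R^k$, a small number $\eps=o(1)$, and a \emph{reading}
$\vartheta$ such that $\vartheta h$ is linear in the coordinates. With
$v_0=\eps\vartheta h$ and $v_j=\ell+a_j$ for $1\le j\le k$, its variables are
\begin{equation}\label{eq:chain}
 x_i=2k\ell_i-\sum_{j=1}^kv_j\quad(i\in\cA),\qquad
 x_j^\pm=v_j\mp\bigl(\tfrac14v_{j-1}-8^{-j}\eps h\bigr)\quad(1\le j\le k).
\end{equation}
The \emph{standard reading} is $\vartheta=\frac12+(n_{i_0}^\perp)^Ty/(4h)$,
where $n^\perp$ is $n$ rotated by a right angle. For $\eps=0$, nonnegativity of
the variables implies $v_j\ge0$ and $\ell_i\ge0$. If, in addition, $\cA$ is a
single side and $\ell>2\norm{a}_\infty$, then all the variables are positive.

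Let $z_i$ and $z_j^\pm$ be nonnegative multipliers for these variables, and set
$\zeta=\sum_{i\in\cA}z_i$. The gradient $f$ of $z^Tx$ with respect to $a$ has
components
\begin{equation}\label{eq:f}
 f_j=z_j^++z_j^--\tfrac14(z_{j+1}^+-z_{j+1}^-)-\zeta,\qquad z_{k+1}^\pm=0.
\end{equation}
The chain is \emph{taut} if $\zeta>4\norm{f}_\infty$.

\begin{proposition}\label{prop:chain}
The multipliers satisfy $z_j^++z_j^-\le\frac43(\zeta+\norm{f}_\infty)$. Assume
that the chain is taut on an interval of a path, that $h>0$, and that
\eqref{eq:chain} holds there with errors $o(\eps h)$. Then
\begin{equation}\label{eq:fold}
 v_j=\bigl|\tfrac14v_{j-1}-8^{-j}\eps h\bigr|+o(\eps h).
\end{equation}
If $\vartheta$ covers a subinterval of $[0,1]$ of length $\Delta$, then, for
large $\lambda$, some index alternates at least $2^{k-1}\Delta-2$ times.
\end{proposition}
\begin{proof}
The upper bound follows from \eqref{eq:f} by backward induction. Substituting
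it in \eqref{eq:f} gives $z_j^++z_j^-\ge(2\zeta-4\norm{f}_\infty)/3>0$. Hence
$\min(x_j^+,x_j^-)=0$, which is \eqref{eq:fold}. The numbers
$\vartheta_j=8^jv_j/(\eps h)$ therefore satisfy $\vartheta_0=\vartheta$ and
$\vartheta_j=|2\vartheta_{j-1}-1|+o(1)$. At consecutive multiples of
$2^{1-k}$, the value of $\vartheta_{k-1}$ is alternately near $0$ and near $1$.
In the first case $x_k^+>0$. In the second case $x_k^->0$, so $z_k^+>0$.
\end{proof}

\subsection{Three low-dimensional problems}

The next three results provide motion that no choice of data can suppress. They
hold with one absolute constant $\kappa\in(0,1)$, and are proved in the
Appendix. A continuous vector function with values in $\R^2$ is said to
\emph{turn} on a compact interval if it is nonzero there and its directions at
the two ends differ by at least $\kappa$. Define
\[
 P_+=\pmat{2&1\\1&2},\quad P_-=\pmat{2&1\\1&1},\quad
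 K=\pmat{P_+&10I\\-10I&P_-},\quad K_b=\pmat{1&10\\-10&1}.
\]

\begin{proposition}\label{prop:disk}
Let $c\in\R^4$ be a unit vector, and let $y(t)=(y_+,y_-)\in\R^2\times\R^2$ be
continuous on $[\kappa,1/\kappa]$. Set $(F_+,F_-)=tc-Ky$. Assume that
\begin{equation}\label{eq:approx}
 \norm{y_\pm}\le1+\omega\qquad\text{and}\qquad
 F_\pm^Ty_\pm\ge\norm{F_\pm}-\omega,
\end{equation}
where $\omega$ is less than a suitable absolute constant. Then, for one of the
two signs, there is a subinterval on which $\norm{F_\pm}\ge\kappa/2$, and over
which both $y_\pm$ and $F_\pm/\norm{F_\pm}$ change by at least $\kappa/2$.
\end{proposition}

\begin{proposition}\label{prop:rect}
Let $Q=[-a_1,a_2]\times[-a_3,a_4]$ with all $a_i\in[\frac12,2]$, and let
$\bar b\ne0$. For $s>0$, let $b(s)$ be the point of $sQ$ at which
$-K_b(b-\bar b)$ lies in the normal cone of $sQ$. Then $b(s)-\bar b$ turns on
some compact subinterval of $(0,\infty)$.
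\end{proposition}

\begin{proposition}\label{prop:three}
Define
\[
 M_0=\pmat{1&7&-5\\-7&6&4\\5&4&3},\qquad T=\pmat{1&0&-1\\0&1&-1}.
\]
Let $\bar m\ne0$ be orthogonal to $e$, and let $m(s)\ge0$ and $m'(s)\ge0$
satisfy $m'=M_0(m-se-\bar m)$ and $m^Tm'=0$. Then there are an index
$i\in\{1,2\}$ and a compact interval on which either $m_i>0$ and
$TM_0^{-1}m'$ turns, or $m_i'>0$ and $Tm$ turns.
\end{proposition}

The matrix $M_0$ is positive definite and is bisymmetric with signs $(+,-,-)$.
Moreover, $M_0e=(3,3,12)$ and $Te=0$.

\section{Construction of the Quadratic Program}\label{sec:build}

The plan is as follows. The vector $p$ of \eqref{eq:line} acts as a load on
several groups of coordinates with very different stiffnesses. As $s$
decreases, each loaded group is pushed against its constraints, and this moves
the reading of a chain. A chain may be kept from becoming taut by loading its
own coordinates $a$. For this reason the chains protect one another in a cycle.
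The \emph{outer} chains can be disabled only by loading \emph{inner} points.
This sets off an inner chain unless a great many \emph{caged} points are loaded
as well. The combined force of the caged points then makes an outer chain taut
after all. The directions that would distort the chains must be very stiff.
These directions are handled by a mirror copy of the whole system, in which $x$
and $z$ are exchanged.

\subsection{The points and their constraints}

Every variable has a \emph{type}, which is $+$ or $-$. Planar points come in
\emph{pairs}, with one point of each type. There are five outer pairs
$u_1,\dots,u_5$, there are $5k^2/2$ inner pairs, and there are
$G=5k^{15}/2$ caged pairs $w_1,\dots,w_G$. Define
\[
 \eps=\lambda^{-G-4},\qquad \nu=\frac1{kG}.
\]
Fix a type. Its points and a size $h$ determine the following variables. The
type is omitted from the notation, and $u_{l,1}$ and $u_{l,2}$ are the
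coordinates of $u_l$.
\begin{enumerate}
\item[(i)] Each outer point has a $k^{60}$-gon divided into $k$ equal arcs,
with a chain on each arc. Side $0$ is central in its arc. The vector $a$ of
such a chain is $\frac18$ times the coordinates of $k/2$ inner points of the
same type. Each inner point is used by exactly one chain.

\item[(ii)] Each inner point has a $k^{12}$-gon with a chain on each side. The
vector $a$ of such a chain consists of the coordinates of $k/2$ caged points of
the same type. Each caged \emph{pair} is used by exactly one chain, so one
point of the pair belongs to no chain.

\item[(iii)] Each caged point $w_g$ has a \emph{cage}, which is a $k$-gon with
variables
\begin{equation}\label{eq:cage}
 x_{g,i}=\frac h{16}+\frac{u_{1,1}+\nu(g+\frac14e_1^Tn_i)\,u_{1,2}}{32}
         -n_i^Tw_g.
\end{equation}
\end{enumerate}
All readings are standard, with one exception for each type. The chain of $u_2$
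that contains side $0$ has the reading
\begin{equation}\label{eq:special}
 \vartheta=\frac12+\frac{\lambda L_\pm(u_3)}{2^{k/4}h},\qquad
 L_\pm(u)=k\,e_2^T(P_\mp P_\pm+100I)u .
\end{equation}
Let $E$ be the matrix that maps $h$ and the points of one type to these
variables. As $\lambda\to\infty$, it converges to the matrix $E_0$ obtained by
setting $\eps$ and $\eps\lambda$ to zero. If the variables given by $E_0$ are
nonnegative, then every point has norm at most $1.01h$, and every caged point
has norm at most $h/10$.

\subsection{A change of variables}

Let $d_2$ and $d_3$ be the unit vectors, in the space of all point coordinates,
associated with $u_{2,1}$ and $u_{3,1}$. The next result is proved in the
Appendix.

\begin{proposition}\label{prop:W}
Every $(g_h,g)$ with $g_h\ge2\norm{g}_1$ has the form $E_0^Tv$ with $v\ge0$.
There are rational vectors $\bar v$ and $v^*\ge\bar v/4$ with entries in
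$[1/\Pi,\Pi]$ such that
\[
 E_0^T\bar v=(1,0),\qquad
 E_0^Tv^*=\bigl(\tfrac38,\,-\tfrac1{100}d_2-\tfrac1{2k}d_3\bigr).
\]
There is a rational matrix $W$ with $W^T\bar v=W^Tv^*=0$ such that
$(E_0\ \ W)$ is square, and both it and its inverse have norm at most $\Pi$.
\end{proposition}

The variables of one type are $x=(x_P,x_D,x_\sharp)$, where $x_P$ and $x_D$
each have one component for every row of $E$, and $x_\sharp$ is a scalar. New
coordinates are defined by
\begin{gather}
 x_P=E(h,\text{points})+W\chi,\qquad (g_h,g)=E^Tx_D,\qquad \eta=W^Tx_D,
 \label{eq:coord1}\\
 \pmat{h\\ g_h-u_{2,1}/100\\ x_\sharp}
 =m\pmat{1\\3/8\\1/2}+b\pmat{1/3\\-3/8\\1/2}
  +\chi_b\pmat{-3/2\\3/16\\3/4}+\frac{u_{3,1}}k\pmat{1\\3/8\\-1/2},
 \label{eq:coord2}\\
 \xi=(\text{points},\ \eta,\ b),\qquad
 \phi'=\Bigl(g+\frac h{100}d_2+\frac{m-x_\sharp}kd_3,\ \ \chi,\ \ \chi_b\Bigr).
 \label{eq:coord3}
\end{gather}
The map $x\mapsto(m,\xi,\phi')$ is linear and converges as $\lambda\to\infty$.
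For large $\lambda$, it and its inverse have norm at most $\Pi$. The same map
applied to $(z_D,z_P,z_\sharp)$ defines $(m',\xi',\phi)$, and also a mirror
size $h'$. The components of $\xi$ are called \emph{positions}, and the
corresponding components of $\phi$ are called \emph{forces}.

\begin{proposition}\label{prop:pair}
For the variables of one type,
\begin{equation}\label{eq:pair}
 x^Tz=mm'+\xi^T\phi+\phi'^T\xi'.
\end{equation}
For large $\lambda$, the vector $x$ with $(m,\xi,\phi')=(1,0,0)$ has entries at
least $1/\Pi$. Consequently $\norm{x}\le\Pi m$ whenever $x\ge0$, and
$\norm{z}\le\Pi m'$ whenever $z\ge0$.
\end{proposition}
\begin{proof}
Let $X$ be the left-hand side of \eqref{eq:coord2} and $X'$ its mirror. Define
$\langle X,X'\rangle=X_1X_2'+X_2X_1'+X_3X_3'$. By \eqref{eq:coord1},
$x^Tz$ is the sum of $\langle X,X'\rangle$, the expression
\[
 (\text{points})^Tg'+\eta^T\chi'+h'u_{2,1}/100,
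\]
and the mirror of this expression. Let $V_1,\dots,V_4$ be the four vectors in
\eqref{eq:coord2}. Among the first three, the only nonzero products are
$\langle V_1,V_1\rangle=\langle V_2,V_3\rangle=1$. Also $V_4=V_1-e_3$ and
$\langle V_4,V_4\rangle=1$. It follows that
\[
 \langle X,X'\rangle=mm'+b\chi_b'+\chi_bb'
 +\frac{u_{3,1}}k(m'-z_\sharp)+\frac{u'_{3,1}}k(m-x_\sharp),
\]
which gives \eqref{eq:pair}. The vector with coordinates $(1,0,0)$ converges
to $(E_0(1,0),v^*,\frac12)$, and the entries of $E_0(1,0)$ are at least
$\frac1{16}$. By \eqref{eq:pair}, its inner product with $z$ is $m'$. The bound
on $x$ is the mirror statement.
\end{proof}

The \emph{reaction} of a chain or cage on a point is minus the gradient of
$\sum z_ix_i$ with respect to that point. Here the sum is over the variables of
the chain or cage in $x_P$, expressed by \eqref{eq:chain} or \eqref{eq:cage}.
By \eqref{eq:coord3}, the force on a point is minus the sum of the reactions on
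it, except for the additional terms
\begin{equation}\label{eq:extra}
 \frac{h'}{100}\,e_1\ \text{ on }u_2,\qquad\qquad
 \frac{m'-z_\sharp}k\,e_1\ \text{ on }u_3.
\end{equation}

\subsection{The matrix}

The problem consists of the variables of both types and one further variable
$x_0$ of type $-$. Thus $n=\Theta(k^{60})$. From now on $\xi$ and $\phi$ include
both types, and $m=(m_+,m_-,x_0)$ and $m'=(m_+',m_-',z_0)$. Define the
\emph{stiffnesses} $\sigma_g=\eps^5\lambda^{g-G-2}$, and assign them as
follows.
\[
\begin{array}{c|ccccc}
 \text{positions}&\text{inner pairs}&u_1,\ u_2&w_g&\eta&u_3,\ u_4,\ u_5\\ \hline
 \text{stiffness}&\sigma_{-1}=\eps^6\lambda&\sigma_0&\sigma_g&\sigma_{G+1}&
 \sigma_{G+2}=\eps^5
\end{array}
\]
The relation between $x$ and $z$ is
\begin{equation}\label{eq:K}
 (\phi,m',\phi')=\cK\,(\xi,m,\xi').
\end{equation}
The diagonal block of $\cK$ for a pair of stiffness $\sigma$ is $\sigma K$. The
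blocks for $(\eta_+,\eta_-)$, for $b=(b_+,b_-)$ and for $m$ are, respectively,
\[
 \sigma_{G+1}\pmat{0&I\\-I&0}+\eps^7I,\qquad \eps^2K_b,\qquad M_0 .
\]
The blocks for $\xi'$ are the same as those for $\xi$. In addition, $\eps^4b$
is added to the force on each point of $u_4$, and $\eps^4b'$ to that on each
point of $u_4'$. The vector $\eps^4Tm$ is added to the force on each point of
$u_5$ and $u_5'$. Finally, let $\hat J$ be diagonal, with the sign of its type
for each coordinate of $\xi$ and $m$, and the opposite sign for each coordinate
of $\xi'$. The transposes of the added entries are included in $\cK$, with the
signs that make $\hat J\cK$ symmetric.

\begin{proposition}\label{prop:M}
For large $\lambda$, \eqref{eq:K} is equivalent to $z=Mx$ for a
positive-definite bisymmetric matrix $M$. The solution $(x^*,z^*)$ with
$(\xi,m,\xi')=(0,e,0)$ is positive.
\end{proposition}
\begin{proof}
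The off-diagonal entries of order $\eps^4$ connect blocks whose symmetric parts
are $\Omega(\eps^5)$ and $\Omega(\eps^2)$, so $\cK$ is positive definite. The
solutions of \eqref{eq:K} form a subspace of dimension $n$. By \eqref{eq:pair},
every nonzero solution has $x^Tz>0$. Hence the subspace is the graph of a
positive-definite $M$. Let $J$ contain the signs of the types. For two
solutions, \eqref{eq:pair} and the symmetry of $\hat J\cK$ give
$x^TJ\tilde z=\tilde x^TJz$, so $JM$ is symmetric. As $Te=0$, the specified
solution has $\phi=\phi'=0$ and $m'=(3,3,12)$. It is positive by
Proposition~\ref{prop:pair}.
\end{proof}

\section{Analysis of the Paths}\label{sec:path}

A path is \emph{long} if some index alternates at least $2^{k/3}$ times. By
Proposition~\ref{prop:chain}, it suffices that the reading of a taut chain
cover a subinterval of $[0,1]$ of length $2^{-k/2-1}$.

\begin{theorem}\label{thm:long}
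If $k$ is sufficiently large, then for all sufficiently large $\lambda$, the
path of every $p$ that is not a multiple of $z^*$ is long.
\end{theorem}

The proof occupies Sections~\ref{sec:basic}--\ref{sec:loads}. Assume that the
theorem fails, so that there is a sequence $\lambda\to\infty$ with vectors $p$
whose paths are not long. Subsequences are taken without comment, and $p$ may
be scaled by any positive number. All estimates are uniform over the stated
ranges of $s$.

\subsection{Basic estimates}\label{sec:basic}

The term $p-sz^*$ replaces $m$ by $m-se$ in \eqref{eq:K} and adds a constant
vector. After a translation of $s$, the equations may be written as
\begin{equation}\label{eq:system}
\begin{aligned}
 m'&=M_0(m-se-\bar m)+O\bigl(\eps^4(\norm{u_5}+\norm{u_5'})\bigr),
   \qquad e^T\bar m=0,\\
 \phi_b&=\eps^2K_b(b-\bar b)+O(\eps^4\norm{u_4}),\\
 \phi_{u_4}&=\eps^5Ku_4+\eps^4(b-\bar b,\ b-\bar b)-c_{u_4},\\
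 \phi_{u_5}&=\eps^5Ku_5+\eps^4\bigl(T(m-\bar m),\ T(m-\bar m)\bigr)-c_{u_5}.
\end{aligned}
\end{equation}
Every other force equals its block of $\cK$ times the position, minus a
constant part of $c$. The mirror equations have constants $\bar b'$ and $c'$,
and have $Tm$ in place of $T(m-\bar m)$. The constants $c$ and $c'$ are the
\emph{loads}, and $\bar m$, $\bar b$ and $\bar b'$ are the
\emph{displacements}. They are not all zero, because $p$ is not a multiple of
$z^*$. The first equation gives
\begin{equation}\label{eq:signal}
 T(m-\bar m)=TM_0^{-1}m'+O_k\bigl(\eps^4(\norm{x}+\norm{z})\bigr).
\end{equation}

\begin{proposition}\label{prop:apriori}
Let $L>0$ depend on $\lambda$. Assume that $s$ and the displacements are
$O_k(L)$, and that the loads are $o(L)$. Then $x$ and $z$ are $O_k(L)$, and
$(m,m')$ is within $o(L)$ of the solution of the complementarity problem
$m'=M_0(m-se-\bar m)$.
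\end{proposition}
\begin{proof}
By Proposition~\ref{prop:pair}, $m$ and $m'$ are nonnegative, and their norms
are comparable to those of $x$ and $z$. Let $L_1=L+\norm{x}+\norm{z}$. The
equations give $\phi,\phi'=o(L_1)$, so \eqref{eq:pair} gives
$m^Tm'=o(L_1^2)$. If $L_1/L$ were unbounded, a limit of $(m,m')/L_1$ would be a
nonzero solution of $m'=M_0m$ and $m^Tm'=0$, which is impossible. Hence
$L_1=O_k(L)$, and every limit of $(m,m')/L$ solves the stated problem.
\end{proof}

The next result shows that an outer point follows the direction of the force
applied to it, provided that this force dominates those on the inner points.

\begin{proposition}\label{prop:outer}
Fix a type. Assume that $h>0$, that $\chi=o(\eps h)$, and that the force on
every inner point has norm at most $\rho$. Let $F$ be the total reaction on an
outer point $u$ of its own chains.
\begin{enumerate}
\item[\rm(a)] The reactions of the inner chains on the caged points have total
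norm $O(k^2\rho)+o(\norm{z})$.
\item[\rm(b)] If $\norm{F}>Ck^3\rho$, then $u$ is within $o(h)$ of a side whose
chain is taut, and
\[
 \bigl\|u/h-F/\norm{F}\bigr\|=O\bigl(k^3\rho/\norm{F}+k^{-60}\bigr)+o(1).
\]
\item[\rm(c)] If $\norm{F}>Ck^3\rho$ on an interval over which $u/h$ changes by
at least $k^{-55}$, then the path is long. For $u=u_2$, the required change is
$\kappa/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
For an inner chain on side $i$, let $\pi$ be the derivative of $z^Tx$ with
respect to $\ell$. Then
\begin{equation}\label{eq:pi}
 \pi=2k\zeta+\sum_jf_j\ \ge\ k\zeta+\tfrac34\sum_j(z_j^++z_j^-),
 \qquad \norm{f}_1=O(\pi),
\end{equation}
and the reaction on the inner point $y$ is $\pi n_i+o(\pi)$. The caged points
have norm at most $h/10+o(h)$. Hence $\pi>0$ implies $n_i^Ty\ge4h/5-o(h)$.

Now consider an outer chain with its quantities $a$, $\zeta$ and $f$, and let
$Z$ be the sum of all its multipliers. Let $y=8a$ collect its inner points, and
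let $\pi_*$ be the sum of $\pi$ over their chains. Define
\[
 \delta=\max_{i\in\cA}|\ell_i-\ell|=O(h/k),\qquad
 a^\circ=-\min(\ell,2\delta)\,e,\qquad y^\circ=8a^\circ .
\]
If $a$ is replaced by $a^\circ$, every $v_j$ becomes $\max(\ell-2\delta,0)$, so
every variable of the chain is at least $-o(h)$. Complementarity then gives
$(a^\circ-a)^Tf\ge-o(hZ)$. Each point of $y^\circ$ has norm $O(h/k)$, and so
\[
 kh\rho\ \ge\ (y^\circ-y)^T\phi_y\ \ge\ \tfrac12h\pi_*-o(hZ).
\]
Thus $\pi_*=O(k\rho)+o(Z)$. Summing over the $5k$ outer chains proves (a).

The force on $y$ is $f/8$ minus the reactions of the inner chains, so
$\norm{f}_\infty=O(k\rho)+o(Z)$. By the first bound of
Proposition~\ref{prop:chain}, $o(Z)$ may be replaced here by $o(\zeta)$.
Therefore a chain that is not taut has $\zeta=O(k\rho)$. The reaction of the
chain on $u$ is $2k\sum_{i\in\cA}z_in_i+(\sum_jf_j)n_{i_0}+o(Z)$. Summing over
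the $k$ arcs gives
\[
 F=2k\sum_{\rm taut}z_in_i+O(k^3\rho)+o\Bigl(\sum_{\rm taut}z_i\Bigr).
\]
In a taut chain, \eqref{eq:fold} gives $v_j=o(h)$, so $z_i>0$ implies
$\ell_i=o(h)$. This can hold for at most two adjacent sides, and their normals
are within $O(k^{-60})$ of $u/h$. This proves (b).

Under the hypothesis of (c), $u/h$ moves along the boundary of its polygon. It
crosses a portion of length $\Omega(k^{-55})$ that lies strictly inside one arc
with the standard reading. By (b), the chain of this arc is taut during the
crossing, and Proposition~\ref{prop:chain} applies.
\end{proof}

Let $D$ be the largest norm of a displacement. Along a subsequence, either the
loads are $O_k(\eps^5D)$, or $\eps^5D=o(\norm{c}+\norm{c'})$. The two cases are
considered in turn.

\subsection{The case of dominant displacements}

Scale so that $D=1$, and assume that the loads are $O_k(\eps^5)$ and the
displacements converge. For bounded $s$, Proposition~\ref{prop:apriori} shows
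that $x$ and $z$ are bounded. Hence $\chi$ and the forces on the inner points
are $O_k(\eps^5)$, and $\chi_b=O_k(\eps^2)$. By \eqref{eq:system} and
\eqref{eq:signal}, the reactions on each point of $u_4$, $u_5$ and $u_5'$ are,
respectively,
\begin{equation}\label{eq:react}
 -\eps^4\bigl(b-\bar b+o(1)\bigr),\qquad
 -\eps^4\bigl(TM_0^{-1}m'+o(1)\bigr),\qquad -\eps^4\bigl(Tm+o(1)\bigr).
\end{equation}
For each type, \eqref{eq:coord2} and $x_\sharp\ge0$ give
$h\ge m_\pm/2-o(1)$, and similarly $h'\ge m'_\pm/2-o(1)$.

Suppose first that the limit of $\bar m$ is nonzero.
Propositions~\ref{prop:three} and \ref{prop:apriori} give a type and an
interval on which either $h$ is bounded away from zero and the second vector in
\eqref{eq:react} turns in the limit, or the same is true of $h'$ and the third
vector. As $\eps^5=o(\eps^4)$, Proposition~\ref{prop:outer} or its mirror
image shows that the path is long.

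Now suppose that $\bar m\to0$. Then the limit of $\bar b$ or $\bar b'$ is
nonzero. The two cases are mirror images, so assume the first. For $s$ in a
compact subset of $(0,\infty)$, it holds that $m\to se$. As $\phi$ and $\phi'$
are $O_k(\eps^2)$, \eqref{eq:pair} gives $z=O_k(\eps^2)$. All forces other than
$\phi_b$ are $o(\eps^2)$.

Let $Q$ be the set of values of $b$ taken by vectors $\tilde x\ge0$ with
$m=e$ and $\phi'=0$ in the limiting coordinates. It is a product of two
intervals. The inequalities $x_\sharp\ge0$ and $g_h\ge0$ show that
$Q\subseteq[-2,2]^2$. Setting all points to zero and using the first part of
Proposition~\ref{prop:W} shows that $Q\supseteq[-\frac12,\frac12]^2$. By
\eqref{eq:pair}, the inequality $(s\tilde x-x)^Tz\ge0$ gives
\[
 (s\tilde b-b)^TK_b(b-\bar b)\ge-o(1)\qquad(\tilde b\in Q).
\]
Hence $b$ converges to the solution in Proposition~\ref{prop:rect}, and the
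first vector in \eqref{eq:react} turns in the limit. The path is long by
Proposition~\ref{prop:outer}. In both cases there is a contradiction.

\subsection{The case of dominant loads}\label{sec:loads}

Scale so that $\max(\norm{c},\norm{c'})=1$, and assume that
$D=o(\eps^{-5})$. It may be assumed that $\norm{c}=1$. Otherwise, the argument
below applies with $x$ and $z$ exchanged and $s$ replaced by $-3s$. Indeed, it
uses $M_0$ and the coupling to $u_5$ only through the first two sentences of
the proof of Proposition~\ref{prop:regime}, whose mirror images hold because
$M_0e=(3,3,12)$ and $Tm=O_k(\norm{x})$.

Assume that $c$ converges. The \emph{load of a pair} means the norm of its part
of the limit. The parameter $s$ is restricted to lie between fixed positive
multiples of $1/\sigma_{G+2}$ and $1/\sigma_{-1}$.

\begin{proposition}\label{prop:regime}
In this range, $m=se+o(s)$, $z=O_k(1)$, $b=o(s)$, $\phi'=o(\eps s)$ and
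$z_\sharp=0$. Moreover,
\begin{equation}\label{eq:energy}
 m_+'+m_-'\le c^T\xi/s+o(1),
\end{equation}
and a pair $y$ of stiffness $\sigma$ has force $\sigma Ky-c_y+o(1)$.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:apriori} with $L=s$ gives $m=se+o(s)$ and $z=o(s)$, and
so $z_0=0$. By \eqref{eq:signal}, the coupling term in $\phi_{u_5}$ is
$o(\norm{z}+1)$. The mirror equations give $\phi'=O_k(\eps^2s)$. Let $\bar\xi$
have the components $\bar b$ and be zero elsewhere. As $\cK$ is positive
definite,
\[
 (\xi-\bar\xi)^T\phi\ge-c^T\xi-o\bigl(s(\norm{z}+1)\bigr).
\]
The terms $\bar\xi^T\phi$ and $\phi'^T\xi'$ are $o(s\norm{z})$. Hence
\eqref{eq:pair} gives $m_+'+m_-'\le c^T\xi/s+o(\norm{z}+1)$. This implies
$z=O_k(1)$ and \eqref{eq:energy}. Now $\phi_b=O_k(1)$, so
$b-\bar b=O_k(\eps^{-2}+\eps^2s)$. Thus $b=o(s)$, which gives $x_\sharp>0$. Also
$\eps^4(b-\bar b)=o(1)$, because $\eps^6s=o(1)$.
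\end{proof}

It follows that a pair with $\sigma s\to\infty$ has position $o(s)$, and the
same is true of $\eta$. A pair with $\sigma s\to0$ has force $-c_y+o(1)$.
Moreover $h=s(1+O(1/k))$, and $h=s+o(s)$ whenever $u_3=o(s)$.

To \emph{follow} a pair with stiffness $\sigma$, load $\gamma>0$ and radius
$\varrho$ is to consider the values $s=\gamma/(\sigma\varrho t)$ for
$\kappa\le t\le1/\kappa$. Its position is divided by $\varrho s$, and its force
by $\sigma\varrho s$. In these units, minus the force is the vector $F$ of
Proposition~\ref{prop:disk}, up to $o(1)$. The radius is $1$ unless another
value is stated. The five steps below show that every load is zero, which is a
contradiction. Let $\rho$ denote the largest load of an inner pair.

\paragraph{Step 1: the inner pairs.}
\emph{If $\rho>0$, then $\Omega(k^{12})$ caged pairs have load
$\Omega(\rho/k)$.}

Follow an inner pair with load $\rho$. All outer and caged points are $o(s)$.
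Hence the variables of the outer chains and the cages are positive, and their
multipliers vanish. An inner chain has $\pi>0$ only if $\ell=o(h)$. Therefore
\eqref{eq:approx} holds with $\omega=O(1/k)$. By Proposition~\ref{prop:disk},
one point of the pair moves a distance $\Omega(h)$ along its polygon, with a
reaction of norm $\Omega(\rho)$. It crosses the middle halves of
$\Omega(k^{12})$ sides. During each such crossing, the chain of that side has
$\pi=\Omega(\rho)$.

Consider one of these chains, and suppose that all its caged pairs have load at
most $\rho/(Ck)$. The other point of each such pair has zero force. Eliminating
it from the equations of the pair gives $f=\Sigma a-\tilde c$, where $\Sigma$
is positive definite, $\norm{\Sigma}=O(\sigma_G)$ and
$\norm{\tilde c}_\infty=O(\rho/(Ck))$. Feasibility gives
$\norm{a}_1\le3k\ell+O_k(\eps h)$, and complementarity gives
\[
 0=\pi\ell+a^Tf+O_k(\eps h)
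  \ge(\pi-3k\norm{\tilde c}_\infty)\,\ell-O_k(\eps h).
\]
If $C$ is large, it follows that $\ell$ and $a$ are $O_k(\eps h)$. As
$\sigma_G\eps h=O_k(\lambda^{-3})$, this gives $f=-\tilde c+o(1)$. By
\eqref{eq:pi}, the chain is taut throughout the crossing. Its reading changes
by $\Omega(k^{-12})$, so the path is long. Thus each of these chains has a
caged pair with load greater than $\rho/(Ck)$, and these pairs are distinct.

\paragraph{Step 2: the pairs $u_1$ and $u_2$.}
\emph{Their loads are at most $k^4\rho$.}

In this step and the later ones, the forces on the inner points are at most
$\rho+o(1)$, so Proposition~\ref{prop:outer} applies with this bound. Suppose
that $u_1$ or $u_2$ has load greater than $k^4\rho$, and follow that pair. The
caged points, $\eta$, $u_3$ and $b$ are $o(s)$. Hence the cage variables are
positive, and so is
\[
 x_D=sv^*+\frac{u_{2,1}}{100}\,\bar v+o(s).
\]
Thus $z_D=0$ and $h'=0$, and the only reactions on the pair come from its own
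chains. Proposition~\ref{prop:outer}(b) gives \eqref{eq:approx} with
$\omega=O(1/k)$. The path is long by Propositions~\ref{prop:disk} and
\ref{prop:outer}(c).

\paragraph{Step 3: the caged pairs.}
\emph{Their loads are zero.}

Fix a type, and assume that $\sigma_0s\to0$. Let $F_g=\sum_iz_{g,i}n_i$ be the
reaction of cage $g$ on $w_g$. For fixed $h$ and $u_1$, the cage is a translate
of a $k$-gon, so at most two adjacent sides are active. Hence
$\sum_iz_{g,i}=|F_g|$, where $|\cdot|$ is the gauge of the convex hull of the
$n_i$. This gauge agrees with the norm to a factor $1+O(k^{-2})$. By
\eqref{eq:cage} and Step~2, the reaction on $u_1$ of its own chains is
$A/32+O(k^4\rho)+o(1)$, where
\[
 A=\sum_g\Bigl(|F_g|,\ \ \nu\bigl(g|F_g|+\tfrac14e_1^TF_g\bigr)\Bigr).
\]
The \emph{slope} of a vector is the ratio of its second component to its first.
The slope of term $g$ lies between $\nu(g-\frac14)$ and $\nu(g+\frac14)$, and
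hence in $[0,2/k]$. If $A_1$ is bounded away from zero and exceeds
$Ck^4\rho$, then Proposition~\ref{prop:outer}(b) gives
\begin{equation}\label{eq:slope}
 \arg u_1=\arctan(A_2/A_1)+O\bigl(k^4\rho/A_1+k^{-60}\bigr)+o(1).
\end{equation}
By Proposition~\ref{prop:outer}(c), it suffices to find an interval of this
kind over which the slope of $A$ changes by $\Omega(k^{-50})$, and by much more
than the values of $k^4\rho/A_1$ at its ends.

By Proposition~\ref{prop:outer}(a), $F_g$ equals minus the force on $w_g$, with
errors whose sum is $O(k^2\rho)+o(1)$. These errors are absorbed in
\eqref{eq:slope}. Let $c_g$ denote the limiting load vector of the point $w_g$.
At $s_g=1/(\sigma_g\sqrt\lambda)$, the vector $F_j$ may be taken to be $c_j$
for $j\le g$, and is zero for $j>g$. Suppose that the largest load $\gamma$ of
a caged pair is positive.

\emph{Case $\gamma\le k^{40}\rho$.} By Step~1, one type has $\Omega(k^{12})$
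indices $g$ with $|c_g|=\Omega(\rho/k)$. Divide these indices into $k$
consecutive blocks of $N=\Omega(k^{11})$ indices each. Let $g_i$ be the last
index of block $i$, and let $U_i=\sum_{g\le g_i}|c_g|$. Then
$U_1=\Omega(k^{10}\rho)$ and $U_k=O(k^{55}\rho)$, so $U_{i+1}\le2U_i$ for some
$i\ge1$. Consider the interval between $s_{g_i}$ and $s_{g_{i+1}}$, on which
$A_1\ge U_i-O(k^2\rho)$. Every term added over this interval has slope greater
than the initial slope of $A$. For the last half of block $i+1$, the excess is
$\Omega(\nu N)$. As $\nu=\Theta(k^{-16})$, the slope of $A$ increases by
\[
 \Omega\bigl(\nu N^2\rho/(kU_i)\bigr)=\Omega(k^5\rho/U_i)=\Omega(k^{-50}).
\]
This dominates the error in \eqref{eq:slope}, so the path is long.

\emph{Case $\gamma>k^{40}\rho$.} Rescale so that $\gamma=1$, which gives
$k^4\rho\le k^{-36}$. Follow a pair $w_g$ of load $1$, with radius $3/32$. By
\eqref{eq:cage}, $\norm{w_g}\le\frac3{32}h(1+O(1/k))$ for each type. If
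$|F_g|\ge1/k$, then \eqref{eq:slope} gives $u_1/h=e_1+O(1/k)$, so the active
sides satisfy $n_i^Tw_g=\frac3{32}h(1+O(1/k))$. Hence \eqref{eq:approx} holds
with $\omega=O(1/k)$. Proposition~\ref{prop:disk} gives a type and an interval
on which $|F_g|=\Omega(1)$ and the direction of $F_g$ changes by $\Omega(1)$.
For this type, let $U=\sum_{j<g}|c_j|=O(G)$.

If $U<\nu$, the slope of $A$ on this interval is
$\nu\bigl(g+e_1^TF_g/(4|F_g|)\bigr)+O(\nu/k)$. The cosine varies by $\Omega(1)$
on any arc of length $\Omega(1)$, so the slope changes by $\Omega(\nu)$ over
some subinterval. If $U\ge\nu$, consider instead the interval from $s_{g-1}$ to
a point at which $|F_g|=\Omega(1)$. On it, $A_1\ge U/2$. The slope of term $g$
exceeds those of the earlier terms by at least $\nu/2$. Hence the slope of $A$
increases by $\Omega(\nu/(1+U))=\Omega(k^{-31})$. This dominates $k^{-36}/U$,
because $U\ge\nu$ and $\nu^2=\Theta(k^{-32})$. In both cases the path is long.

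Thus $\gamma=0$. Steps 1 and 2 now imply that $\rho=0$ and that the loads of
$u_1$ and $u_2$ are zero.

\paragraph{Step 4: the pairs $u_3$, $u_4$ and $u_5$.}
\emph{Their loads are at most $\Pi\norm{c_\eta}$.}

Choose $\Pi$ so that $\norm{\eta}\le\Pi s$, and suppose that the largest of
these loads is $\gamma>\Pi\norm{c_\eta}$. Follow that pair. By
\eqref{eq:energy}, $m'_\pm=O(\gamma)$. Hence the additional force
\eqref{eq:extra} on $u_3$ is $O(\gamma/k)$. The reaction on $u_3$ due to the
reading \eqref{eq:special} is $o(1)$. As in Step~2, \eqref{eq:approx} holds
with $\omega=O(1/k)$, and the path is long.

\paragraph{Step 5: the positions $\eta$.}
By the preceding steps, the limit of $c_\eta=(c_+,c_-)$ is nonzero. Rescale so
that it has norm one. For $t$ in a compact subset of $(0,\infty)$, take
$s=1/(\sigma_{G+1}t)$. Divide $x$ by $s$ and multiply $z$ by $t$. In these
units, let $S_\pm(t)\ge0$ denote $m'_\pm$, and let $\phi_\pm$ denote the force
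on $\eta_\pm$. The softer pairs have forces $o(1)$, and the stiffer positions
are $o(1)$. Hence \eqref{eq:K}, \eqref{eq:pair} and
Proposition~\ref{prop:pair} give, with errors $o(1)$,
\begin{gather}
 \phi_+=\eta_--tc_+,\qquad \phi_-=-\eta_+-tc_-,\qquad
 S_\pm=-\eta_\pm^T\phi_\pm,\qquad S_++S_-=t\,c_\eta^T\eta,\label{eq:Y1}\\
 \norm{\eta}\le\Pi,\qquad \norm{\phi_\pm}\le\Pi S_\pm.\label{eq:Y2}
\end{gather}
Four facts are required.

(i) \emph{For small $t$, $S_\pm\le\Pi t^2+o(1)$.} Indeed, \eqref{eq:Y1} and
\eqref{eq:Y2} show in turn that $S_\pm$, $\phi_\pm$ and $\eta_\mp$ are at most
$\Pi t+o(1)$ in norm. Now use $S_\pm=-\eta_\pm^T\phi_\pm+o(1)$.

(ii) \emph{Each type has $S_\pm(t_*)\ge1/\Pi$ at some $t_*\le\Pi$.} Assume that
$\norm{c_+}\ge\frac12$, the other case being the same. There is $t_0\le\Pi$
such that $\norm{\phi_+}\ge1$ for $t\ge t_0$, and so $S_+\ge1/\Pi$. As
$S_+\le\norm{\eta_+}\norm{\phi_+}+o(1)$, there is $\delta\ge1/\Pi$ such that
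$\delta\le\norm{\eta_+}\le1/\delta$ for $t\ge t_0$. If
$t_0\norm{c_-}\le\delta/2$, then $\norm{\phi_-(t_0)}\ge\delta/2-o(1)$.
Otherwise, $\norm{\phi_-(4t_0/\delta^2)}\ge1/\delta-o(1)$. Now use
\eqref{eq:Y2}.

(iii) \emph{There is a constant $\Gamma$ such that $S_++S_-=t\Gamma+o(1)$ for
every sufficiently large fixed $t$.} Let $Y$ be the polytope of values of
$\eta$ taken by vectors $\tilde x\ge0$ with $m=e$, $\phi'=0$, $b=0$ and
$u_3=u_4=u_5=0$ in the limiting coordinates. Every limit point $\eta$ lies in
$Y$. As $(\tilde x-x)^Tz\ge0$, it satisfies
$(\tilde\eta-\eta)^T(\phi_+,\phi_-)\ge0$ for all $\tilde\eta\in Y$. Let
$\Gamma$ be the maximum of $c_\eta^T\eta$ on $Y$, attained on the face $Y_*$.
Then $t(\Gamma-c_\eta^T\eta)\le\Pi\,{\rm dist}(\eta,Y_*)$. On a polytope,
$\Gamma-c_\eta^T\eta$ is at least a fixed positive multiple of this distance.
Hence $\eta\in Y_*$ for large $t$.

(iv) \emph{The chain with the reading \eqref{eq:special} is taut wherever
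$S_\pm$ is bounded away from zero, and}
\begin{equation}\label{eq:read}
 \vartheta=\tfrac12+2^{-k/4}\psi_\pm(t)+o(1),\qquad
 \psi_\pm(t)=S_\pm(t)+\beta_\pm t,
\end{equation}
\emph{where the $\beta_\pm$ are constants with $|\beta_\pm|\le\Pi$.} The mirror
of \eqref{eq:coord1} gives $h'=\bar v^Tz_D+o(1)$ and
$\norm{\phi_\pm}\le\Pi\norm{z_D}$. Hence $h'\ge S_\pm/\Pi-o(1)$. By
\eqref{eq:extra}, the reaction on $u_2$ is $h'e_1/100+o(1)$. Therefore the
chain containing side $0$ is taut by Proposition~\ref{prop:outer}(b). The
chains of $u_3$ have zero multipliers, because $u_3=o(1)$. Thus the equation of
this pair is
\[
 K(\lambda u_3)=tc_{u_3}+(S_+e_1,\ S_-e_1)/k+o(1).
\]
If $K(y_+,y_-)=(f_+,f_-)$, then
$(P_\mp P_\pm+100I)y_\pm=P_\mp f_\pm\mp10f_\mp$. Taking second components gives
$\lambda L_\pm(u_3)=S_\pm+\beta_\pm t+o(1)$. The bound on $\beta_\pm$ follows
from Step~4.

Now fix a type, drop its sign, and let $\omega=2^{-k/4}$. By (i) and (ii),
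there is a last time $t_1<t_*$ with $S(t_1)=2\omega$, and
$t_1\ge\sqrt\omega/\Pi$. As $|\psi(t_1)|\le\Pi$, the reading at $t_1$ is near
$\frac12$. The path is not long, so (iv) implies that
\begin{equation}\label{eq:stuck}
 |\psi(t)-\psi(t_1)|\le\omega
\end{equation}
for $t\ge t_1$, as long as $S\ge\omega/2$. At $t=t_*$ this gives
$\beta(t_*-t_1)\le3\omega-S(t_*)$, and so $\beta\le-1/\Pi$. Since $\beta$ is
negative, \eqref{eq:stuck} implies $S(t)\ge\omega$. Hence \eqref{eq:stuck}
persists up to any fixed time. Also, for large $k$,
\[
 \psi(t_1)=2\omega+\beta t_1\le2\omega-\sqrt\omega/\Pi\le-2\omega .
\]
Therefore $-\Pi\le\psi(t)\le-\omega$ for every fixed $t\ge t_*$. Adding the two
types and using (iii) gives
\[
 -\Pi\le(\Gamma+\beta_++\beta_-)\,t\le-2\omega
\]
for all sufficiently large $t$. This is impossible, which completes the proof
of Theorem~\ref{thm:long}.\qed

\subsection{Proof of the main theorem}

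\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $n=\Theta(k^{60})$, it holds that $2^{k/3}\ge2^{n^{1/61}}$ for large $k$.
Thus Propositions~\ref{prop:reduce} and \ref{prop:M} and
Theorem~\ref{thm:long} give everything except the encoding length. The normals
and the data of Proposition~\ref{prop:W} may be chosen with polynomial encoding
length. The entries of $M$ and $z^*$ are then rational functions of $\lambda$
whose degrees and coefficient lengths are polynomial in $n$.

For each basis, each basic variable is a linear form $f(p)-sf(z^*)$. The sign
patterns along the path of $p$ are determined by the signs of $f(z^*)$,
$f(p)$ and $f(p)g(z^*)-g(p)f(z^*)$, taken over all such forms $f$ and $g$. The
last of these all vanish exactly when $p$ is a multiple of $z^*$. The set of
sign vectors attained by a finite family of linear forms in $p$ is determined
by the signs of the minors of its coefficient matrix. Each minor has order at
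most $n$, and so is a rational function of $\lambda$ with polynomial degree and
coefficient length. By Cauchy's bound on the roots of a polynomial, all these
signs are constant for $\lambda\ge2^{n^{O(1)}}$. Hence the conclusion of
Theorem~\ref{thm:long} holds for an integer $\lambda$ of polynomial length. The
same argument applies to the positivity of $z^*$ and to the leading principal
minors of $M+M^T$.
\end{proof}

For positive-definite $M$, Lemke's method with covering vector $d>0$ traces the
solution of \eqref{eq:LCP} as $\tau$ decreases to zero. The lexicographic rule
amounts to adding $(\delta,\delta^2,\dots,\delta^n)$ to $p_0$ for a
sufficiently small $\delta>0$; see \cite[Chapter~4]{CPS}.

\begin{corollary}\label{cor:lemke}
For the positive-definite bisymmetric matrix $M$ above and $p_0=-z^*$, Lemke's
method with the lexicographic rule makes at least $2^{n^{1/61}}$ pivots for
every covering vector.
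\end{corollary}
\begin{proof}
If $d$ is not a multiple of $z^*$, scale it so that $d\ge z^*$ and apply
Proposition~\ref{prop:reduce}. If $d=z^*$, the method follows \eqref{eq:line}
with $p=(\delta,\dots,\delta^n)$ and $s=1-\tau\le1$. For small $\delta$, this
$p$ is not a multiple of $z^*$. Moreover $x^*>0$, so the solution has $x>0$ for
all $s\ge1$. Hence every alternation occurs for $s<1$.
\end{proof}

The example does not depend on degenerate data. For each unit vector $p$
orthogonal to $z^*$, the alternations are witnessed by finitely many strict
inequalities. By continuity and compactness, the conclusion of
Theorem~\ref{thm:main} holds for all $(H,c)$ in a neighborhood of the
constructed problem.

\section{Summary and Conclusions}

Shifting the bounds allows an active-set method to start from any basis, but
leaves open how the shifts should be chosen and removed. It has been shown that
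if they are removed along one straight line, then no rule for choosing them
gives a polynomial method for convex quadratic programming. This includes
randomized rules, and rules that know the solution. In contrast, a generic
linear program always admits shifts that give the least possible number of
pivots. On the hard quadratic programs, a primal stage followed by a dual stage
can finish in $2n$ iterations.

The two positive results establish existence only, as their proofs use the
solution. The lower bound does not apply to methods that alter the direction of
the shifts as they proceed, or to primal and dual methods with a free choice of
pivot. No attempt has been made to optimize the exponent, and it remains open
whether $2^{\Omega(n)}$ changes of basis can be forced.

\appendix
\section{Appendix}

Each of the first three proofs concerns a strongly monotone problem, whose
solution is unique and depends continuously on the data. For fixed data it is
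shown that the required motion is nonzero. This property is open, and the
normalized data range over a compact set. An absolute constant $\kappa$
therefore exists.

\begin{proof}[Proof of Proposition~\ref{prop:disk}]
Consider first the exact problem on two unit disks. For $t\ge0$, its solution
$(u,v)$ satisfies
\[
 P_+u+10v+\alpha u=tc_+,\qquad P_-v-10u+\beta v=tc_-,
\]
with $\alpha,\beta\ge0$ and $\alpha(1-\norm{u})=\beta(1-\norm{v})=0$. Suppose
that $u$ is locally constant wherever $\alpha>0$, and that $v$ is locally
constant wherever $\beta>0$. A contradiction is derived using only that
$\norm{P_\pm}\le3$ and that $P_+$ and $P_-$ have no common eigenvector.

Both multipliers are positive for large $t$. This is clear for a multiplier
whose part of $c$ is nonzero. If, say, $c_-=0$, then $\norm{u}=1$ for large
$t$, and $\beta=0$ would give $\norm{v}\ge10/3$. Let $t_0>0$ be the least value
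beyond which both are positive. There $(u,v)$ is a constant $(u_0,v_0)$, and
differentiation gives $c_+=\dot\alpha u_0$ and $c_-=\dot\beta v_0$, with
constants $\dot\alpha,\dot\beta\ge0$. Hence
\begin{equation}\label{eq:par}
 P_+u_0+10v_0\ \parallel\ u_0,\qquad P_-v_0-10u_0\ \parallel\ v_0,
\end{equation}
and in particular $|u_0^Tv_0|\ge0.9$. If both multipliers vanish at $t_0$, then
$u_0^TP_+u_0+10u_0^Tv_0\ge0$ and $v_0^TP_-v_0-10u_0^Tv_0\ge0$, which is
impossible.

Assume that $\beta(t_0)=0<\alpha(t_0)$; the other case is the same. Then
$\dot\beta>0$, and $u=u_0$ near $t_0$. Suppose that $\beta(t)>0$ for some $t$
just below $t_0$. Differentiation then gives $v(t)\parallel c_-$, so
$v(t)=v_0$ and $\beta(t)=\dot\beta(t-t_0)<0$. Thus $\beta=0$ just below $t_0$,
and there $dv/dt=\dot\beta P_-^{-1}v_0$. By the first equation, this vector is
parallel to $u_0$. Hence $v_0=aP_-u_0$, where $|a|\det P_-\le3$. The
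Cayley--Hamilton theorem gives
\[
 P_-v_0-10u_0=({\rm tr}\,P_-)\,v_0-(a\det P_-+10)\,u_0 .
\]
By \eqref{eq:par}, $u_0\parallel v_0$, and so $u_0$ is an eigenvector of both
$P_+$ and $P_-$. This is a contradiction.

By compactness, there is a subinterval of $[\kappa,1/\kappa]$ on which one
multiplier is at least $\kappa$ and the associated point moves by at least
$\kappa$. Let $y^\circ$ be the exact solution and $F^\circ=tc-Ky^\circ$. By
\eqref{eq:approx},
\[
 (y-y^\circ)^TK(y-y^\circ)=F^T(y^\circ-y)+F^{\circ T}(y-y^\circ)=O(\omega).
\]
Thus $y$ and $F$ are within $O(\sqrt\omega)$ of $y^\circ$ and
$F^\circ=(\alpha u,\beta v)$, and the result follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rect}]
The vector $b-\bar b$ is nonzero on an interval $(0,s_0)$, and it tends to
$-\bar b$ as $s\to0$. Suppose that its direction is constant. For small $s$,
$b=\theta\bar b$ is a boundary point of $sQ$ with $\theta<1$, and $K_b\bar b$
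is an outward normal there. Hence $\theta>0$. If both coordinates of $b$ are at
bounds, then $\frac14\le|\bar b_1/\bar b_2|\le4$. This is incompatible with the
sign conditions $\bar b_1(\bar b_1+10\bar b_2)\ge0$ and
$\bar b_2(\bar b_2-10\bar b_1)\ge0$. If only $b_1$ is at a bound, then
$\bar b_2=10\bar b_1$, so $|b_2|\ge5s$, which is infeasible. The remaining case
is the same.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
The solution is piecewise linear. On a piece, let $I$ be the set of indices for
which $m_i$ is basic. Then $I=\emptyset$ for very negative $s$, and
$I=\{1,2,3\}$ for large $s$. For the other six sets, the derivatives of the
basic variables with respect to $s$ are as follows.
\[
\begin{array}{c|ccc}
 I&\text{index }1&\text{index }2&\text{index }3\\ \hline
 \{1\}&\dot m_1=3&\dot m_2'=-24&\dot m_3'=3\\
 \{2\}&\dot m_1'=1/2&\dot m_2=1/2&\dot m_3'=-10\\
 \{3\}&\dot m_1'=-23&\dot m_2'=13&\dot m_3=4\\
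 \{1,2\}&\dot m_1=-3/55&\dot m_2=24/55&\dot m_3'=-579/55\\
 \{1,3\}&\dot m_1=69/28&\dot m_2'=-579/28&\dot m_3=-3/28\\
 \{2,3\}&\dot m_1'=-579/2&\dot m_2=-39/2&\dot m_3=30
\end{array}
\]
No derivative is zero, so the basic variables are positive inside every piece.
In each row, the two variables of the same kind move in opposite directions.

Suppose that the only sets that occur are $\emptyset$, $\{3\}$, $\{1,2\}$ and
$\{1,2,3\}$. At some breakpoint, one of the first two is followed by one of the
last two, and there $m_1=m_2=m_1'=m_2'=0$. By the table, the preceding set is
not $\{3\}$ and the following set is not $\{1,2\}$. Hence $m=m'=0$ at the
breakpoint, which makes $\bar m$ a multiple of $e$. This is a contradiction, so
one of the other four sets occurs.

If $I=\{i\}$ with $i\in\{1,2\}$, then $m_i>0$ and $m'$ changes direction within
a coordinate plane. If $I=\{1,3\}$ or $I=\{2,3\}$, then $m_i'>0$ for the
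missing index $i$, and $m$ changes direction within a coordinate plane. The
null spaces of $T$ and $TM_0^{-1}$ are spanned by positive vectors, so both
maps are injective on the coordinate planes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
If $E_0(h,\text{points})\ge0$, then $h\ge0$ and every coordinate of a point has
magnitude at most $2h$. The first statement follows from Farkas' lemma. The
dimensions and entries of $E_0$ are at most $\Pi$. Hence the first statement
applies to $(1,0)-\delta E_0^Te$ for some $\delta\ge1/\Pi$, and adding
$\delta e$ to the resulting vector gives $\bar v$. It also applies to
$(\frac18,-\frac1{100}d_2-\frac1{2k}d_3)$, and adding $\bar v/4$ gives $v^*$.
The upper bounds hold because the first column of $E_0$ has entries at least
$\frac1{16}$. Taking basic solutions gives polynomial encoding length.

The variables of a chain determine $v_j=(x_j^++x_j^-)/2$ and then the slacks
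$\ell_i$. The slacks determine $h$ and the inner and outer points, and the cage
variables determine the caged points. Thus $E_0$ has a rational left inverse
$\Lambda^T$ of norm at most $\Pi$. Replace the column of $\Lambda$ associated
with $h$ by $\bar v$. Then replace the column associated with $u_{2,1}$ so that
$\Lambda E_0^Tv^*=v^*$. The new matrix still satisfies $E_0^T\Lambda=I$ and
$\norm{\Lambda}\le\Pi$, and its range contains $\bar v$ and $v^*$. Let the
columns of $W$ be a rational orthogonal basis for the null space of
$\Lambda^T$, with norms in $[1,2]$. Then $W^T\bar v=W^Tv^*=0$. For every $x$,
the vector $x-E_0\Lambda^Tx$ lies in the range of $W$, which gives the bound on
the inverse of $(E_0\ \ W)$.
\end{proof}

\end{document}
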